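# Clamping and the Iterated Bootstrap Give Near-Optimal Private Inference in Every Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether sufficient statistic perturbation can be made accurate when no good bounds on the data are known. We show that it can, for every exponential family. The method clamps the data to an ellipsoid that depends on the data, is never released, and is stable on every data set. With $d$ parameters and $n$ records, one $(\epsilon,\delta)$-private release and one maximum-likelihood fit give Kullback–Leibler error $\tilde O(d/(n\epsilon))$ and a convex confidence region with finite-sample coverage. A second release, whose clamping bias is removed by iterating the parametric bootstrap, gives total variation error $\tilde O(\sqrt{d/n}+d/(n\epsilon))$. Both rates are minimax up to logarithms. Neither requires log-concavity, good conditioning or light tails, and prior bounds enter only logarithmically. Both procedures run in polynomial time given the usual non-private routines for the model. Under a scale-free tail condition, bootstrap intervals have asymptotically correct coverage and the non-private length once $n$ exceeds $d/\epsilon^2$ by logarithmic factors.

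## 1 Introduction

A differentially private estimator must limit the influence of each record, and the usual way to do so is to clamp the data.

This paper is about the statistical price of that step. Ferrando, Wang and Sheldon (2022) proposed a general recipe for private confidence intervals: perturb the sufficient statistics, fit the model, and apply the parametric bootstrap. The analyst has to supply bounds for the statistics. Their consistency theorem leaves out the effect of enforcing these bounds, and their experiments suggest that the bootstrap can reduce the resulting bias.

Later work showed that this bias can ruin coverage (Awan and Wang, 2025). Wang, Chang and Awan (2025) remove it asymptotically, assuming that the clamped release still identifies the parameter. This assumption can fail. If a statistic takes the values $(0,0)$, $(1,2)$ and $(2,1)$, then clamping to the unit square erases one of its two parameters. Generous bounds avoid bias, but the noise grows with the bounds and swamps the directions in which the statistic varies little.

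We show that the recipe becomes nearly optimal for all exponential families once the clamp is chosen differently. There are two ideas. The first is a clamp whose shape solves a fixed-point equation in the data. The resulting release, *including its noise*, is the sufficient statistic of a slightly reweighted sample, up to a negligible remainder. Maximum likelihood tolerates such a reweighting in any family. The second idea is to clamp the constant $1$ along with the sufficient statistic. Repeated bootstrap bias correction is then mirror ascent on a concave function, and its analysis needs no identifiability or contraction assumption.

We first describe the algorithms, then state their guarantees, and then apply them to several models. Proofs are in the appendix.

The results have limitations. They use approximate differential privacy and depend logarithmically on a crude bound $R$. They reduce private inference to non-private fitting and simulation, so they do not help when those tasks are intractable. The constants and simulation sizes are large, and we report no experiments.

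## 2 Background

Two data sets of equal size are *neighbors* if one is obtained from the other by replacing a record.

**Definition 1** (Differential privacy; see Dwork and Roth, 2014). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$.

We take $0<\epsilon,\delta\le1$. The *Gaussian mechanism* adds $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$. It is $(\epsilon,\delta)$-DP when $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$.

**Definition 2** (Model). An *exponential family of range $R\ge1$* has densities
$$p_\theta(x)=h(x)\exp\big(\theta^\top T(x)-A(\theta)\big),\qquad\theta\in\Theta\subset\mathbb R^d.$$
Here $\Theta$ is a compact convex subset of the interior of $\{A<\infty\}$, its diameter is at most $R$, and $\mathbb E_\theta|T|\le R$ for all $\theta\in\Theta$.

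Every exponential family has finite range on every such compact set. Since $\nabla A(\theta)=\mathbb E_\theta T$, the function $A$ is $R$-Lipschitz on $\Theta$. The records are drawn independently from $P=P_{\theta^\circ}$ with $\theta^\circ\in\Theta$. Privacy will hold for arbitrary records.

Put $z(x)=(1,T(x))$ and $D=d+1$. For $s=(s_0,s_T)\in\mathbb R^D$, let
$$f(\theta;s)=\theta^\top s_T-s_0A(\theta),\qquad \operatorname{mle}(s)\in\arg\max_{\theta\in\Theta}f(\theta;s).$$
For $s_0>0$ this is the ordinary maximum-likelihood fit to the average statistic $s_T/s_0$. For $s_0\le0$ we let $\operatorname{mle}(s)$ be a fixed point of $\Theta$. Running times count real arithmetic operations and calls to exact routines for the model.

Throughout,
$$\Lambda=(nR)^3,\qquad\lambda=\Lambda^{-2},\qquad b=\log(\Lambda^2/\lambda)=12\log(nR),\qquad L=\log(3n/\delta).$$
We write $Q[g]$ or $Qg$ for an integral, $P_n$ for the empirical measure, $|u|$ for the Euclidean norm, and $|u|_M^2=u^\top Mu$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

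## 3 Clamping Without Tight Bounds

Algorithm 1 has one parameter, a squared clamping radius $\beta$. We require
$$2D\le\beta\le\beta_{\max}:=\frac{n\epsilon}{500\,bL}.\tag{1}$$

> **Algorithm 1: Self-clamped sufficient statistic perturbation**
>
> 1. Let $z_i=z(x_i)$. If $|z_i|>\Lambda$, replace $z_i$ by $(1,0,\dots,0)$.
> 2. Find the positive definite matrix $M$ that solves
> $$M=\lambda I+\frac1n\sum_iw_iz_iz_i^\top,\qquad w_i=\min\{1,(\beta/r_i)^{1-1/b}\},\qquad r_i=z_i^\top M^{-1}z_i.\tag{2}$$
> 3. Compute $s=\frac1n\sum_ic_iz_i$, where $c_i=\min\{1,\sqrt{\beta/r_i}\}$.
> 4. Release $\hat s\sim\mathcal N(s,\sigma^2M)$, where $\sigma=40\,b\sqrt{\beta L}/(n\epsilon)$, and $\hat\theta=\operatorname{mle}(\hat s)$.

The exponent in (2) is the important choice. With exponent $1$, the equation defines a Huber-type scatter estimate. Each record then has bounded leverage $w_ir_i$, but a single replacement can still move the solution a long way. Lowering the exponent by $1/b$ makes the equation a contraction. It raises the leverages by at most a factor $e$, because $r_i\le e^b$.

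### 3.1 Confidence Intervals and Bias Correction

The release supports two kinds of confidence statement at no further privacy cost. The first is the likelihood region
$$\mathcal C=\{\theta\in\Theta:f(\hat\theta;\hat s)-f(\theta;\hat s)\le\eta\},\qquad\eta=\frac{2Db}n+\frac{4D}\beta+12\sigma^2(D+\log n).\tag{3}$$

The second is a parametric bootstrap interval. For a target $\tau(\theta)=a^\top\mathbb E_\theta T$, use $\hat\tau=a^\top\hat s_T/\hat s_0$. Run Algorithm 1 on $n$ records simulated from $P_{\hat\theta}$ to get a replicate $\hat\tau^*$. Let $q_\gamma$ be the conditional $\gamma$-quantile of $\hat\tau^*-\tau(\hat\theta)$. The pivotal interval is $[\hat\tau-q_{1-\alpha/2},\ \hat\tau-q_{\alpha/2}]$.

The term $D/\beta$ in (3) pays for clamping bias. Algorithm 2 clamps much harder, at squared radius $D$, and corrects the bias by simulation. For notational convenience it takes $2n$ records. Let
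$$\zeta=C_0\Big(\sqrt{\frac{Db}n}+\frac{DbL}{n\epsilon}\Big),\qquad J=\lceil1/\zeta\rceil,\qquad N=\lceil C_0n^{10}\rceil,$$
where $C_0$ is a sufficiently large absolute constant. For a positive definite matrix $M$ define
$$w_M(x)=\min\{1,\sqrt{D/r},\,Dn/r\}\,\mathbf 1\{|z(x)|\le\Lambda\},\qquad r=z(x)^\top M^{-1}z(x).$$

> **Algorithm 2: Iterated bootstrap bias correction**
>
> 1. Run Algorithm 1 with $\beta=\beta_{\max}$ on the first $n$ records. Call the estimate $\theta_0$, and set $Q=P_{\theta_0}$ and $\kappa_0=1$.
> 2. Let $Q_N$ be the empirical measure of $N$ draws from $Q$, and put $\Psi(M)=\lambda I+Q_N[w_Mzz^\top]$. Starting at $M=(\lambda+\Lambda^2)I$, replace $M$ by $\Psi(M)$ until $\Psi(M)\succeq M/2$. Set $w=w_M$.
> 3. From the other $n$ records, release $\tilde s\sim\mathcal N(P_n[wz],\tilde\sigma^2M)$, where $\tilde\sigma=4\sqrt{DL}/(n\epsilon)$.
> 4. For $k=0,\dots,J-1$, let $\bar z_k$ be the average of $wz$ over $N$ fresh draws from $P_{\theta_k}$, and set
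> $$\widehat{\rm bias}_k=\kappa_k(\bar z_k-P_{\theta_k}z),\qquad s^k=\frac{\tilde s-\widehat{\rm bias}_k+\zeta\,Qz}{1+\zeta},$$
> $$\kappa_{k+1}=s^k_0,\qquad\theta_{k+1}=\operatorname{mle}(s^k).$$
> 5. Return $\bar\theta=(\theta_1+\dots+\theta_J)/J$.

Each pass through Line 4 estimates the clamping bias under the current fit, subtracts it, shrinks slightly toward the first fit, and refits. The loop never reads the data.

### 3.2 Significance and Connection to Other Methods for Private Estimation

Two kinds of guarantee were available before. Private hypothesis selection attains our total variation rate, even with $\delta=0$, by searching a cover whose size is exponential in $d$ (Bun et al., 2019). Efficient algorithms with nearly optimal rates use the structure of the model. Examples are Gaussians and product distributions (Kamath et al., 2019) and one-parameter families (McMillan et al., 2022). The closest general result is that of Zampetakis and Zhou (2025), who truncate the data and correct for the truncation. They assume log-concave densities, polynomial sufficient statistics and bounds on the spectrum of the Fisher information.

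To our knowledge, ours is the first polynomial-time reduction from private to non-private estimation that has nearly optimal sample complexity over all exponential families.

Noise shaped by an unreleased covariance estimate is due to Brown et al. (2021). Brown et al. (2023) and Kuditipudi et al. (2023) made that approach efficient with stable outlier removal. Their algorithms test whether the sample is close to one without outliers, and may fail to answer otherwise. A general exponential family can have rare events at every scale, so its samples need not pass such a test. Algorithm 1 needs no test.

## 4 Theory

### 4.1 Privacy and reweighting

Our first two results make no assumption about how the data were generated.

**Lemma 1** (Stability). *Equation (2) has a unique solution. Let $M^-,s^-$ be the quantities obtained after deleting one record, keeping the factor $1/n$ and all parameters unchanged. Then*
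$$M^-\preceq M,\qquad\operatorname{tr}\big(M^{-1}(M-M^-)\big)\le\frac{eb\beta}n,\qquad|s-s^-|_{M^{-1}}\le\frac{4b\sqrt\beta}n.$$

**Theorem 1.** *Under (1), Algorithm 1 is $(\epsilon,\delta)$-DP. For every data set, with probability at least $1-3/n$,*
$$\hat s=\frac1n\sum_i\rho_iz_i+\mathrm{rem},\qquad|\mathrm{rem}|\le(nR)^{-2},$$
*where the $z_i$ are the vectors produced by Line 1, the weights $\rho_i\in[0,2]$ have average at least $1/4$, and*
$$\frac1n\sum_i(\rho_i-1)^2\le\frac{2D}\beta+6\sigma^2(D+\log n).$$

Iterating (2) for $O(b\log(nb))$ steps gives sufficient precision (Appendix B). The release therefore takes polynomial time, and the estimate takes one call to $\operatorname{mle}$.

### 4.2 Estimation and finite-sample coverage

**Theorem 2.** *For every exponential family of range $R$, every $\theta^\circ\in\Theta$ and every $\beta$ satisfying (1), the following holds with probability at least $1-5/n$. The region $\mathcal C$ is convex and contains $\theta^\circ$, and every $\theta\in\mathcal C$ satisfies $\mathrm{KL}(P_{\hat\theta}\|P_\theta)\le5\eta$. In particular, for $\beta=\beta_{\max}$,*
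$$\mathrm{KL}(P_{\hat\theta}\|P)\le C\,\frac{d\log(nR)\log(3n/\delta)}{n\epsilon}.$$

Pinsker's inequality turns this into a total variation bound of order $\sqrt{d/(n\epsilon)}$. Bias correction removes the square root from the cost of privacy.

**Theorem 3.** *Suppose $\zeta\le1$. Algorithm 2 is $(\epsilon,\delta)$-DP. For every exponential family of range $R$ and every $\theta^\circ\in\Theta$, with probability at least $1-C/n$,*
$$\mathrm{TV}(P_{\bar\theta},P)\le C\left(\sqrt{\frac{d\log(nR)}n}+\frac{d\log(nR)\log(3n/\delta)}{n\epsilon}\right).$$
*The algorithm uses $\operatorname{poly}(n,\log R)$ arithmetic operations and calls to $\operatorname{mle}$, to $\nabla A$, and to a sampler for the model.*

When $\zeta>1$, any estimate meets this bound. The term $\sqrt{d/n}$ is needed without privacy, already for categorical distributions. The privacy terms are also needed, by a standard argument (see Acharya et al., 2021).

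**Claim 1.** *Suppose $\delta\le\epsilon$ and $n\epsilon\ge d$. There is a $d$-parameter family of range $\operatorname{poly}(n)$ in which every $(\epsilon,\delta)$-DP estimator has worst-case expected error at least $cd/(n\epsilon)$, both in total variation and in squared Hellinger distance.*

Squared Hellinger distance is bounded, and is at most the KL divergence. So Theorems 2 and 3 are both minimax up to logarithms.

### 4.3 Confidence interval consistency

Ferrando et al. (2022) note that it is not known in general how much data makes privacy noise negligible. The next result gives a sample size that depends on conditioning only through $\log R$. Write $\Sigma_\theta=\operatorname{Cov}_\theta(T)$. The family, $d$, $R$, $\epsilon$, $\delta$, $\theta^\circ$ and $a\ne0$ may all vary with $n$.

**Theorem 4.** *Suppose there is a constant $K_0$ such that, for all $\theta\in\Theta$, we have $\Sigma_\theta\succeq R^{-2}I$ and*
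$$\mathbb E_\theta\exp\big(|u^\top(T-\mathbb E_\theta T)|/K_0\big)\le2\quad\text{whenever }u^\top\Sigma_\theta u=1.\tag{4}$$
*Run Algorithm 1 with $\beta=D\log^3n$, and suppose $n\epsilon^2/(Db^2L\log^3n)\to\infty$. Then the coverage of the pivotal interval for $a^\top\mathbb E_{\theta^\circ}T$ tends to $1-\alpha$. Its length is*
$$(1+o_P(1))\cdot2z_{\alpha/2}\sqrt{a^\top\Sigma_{\theta^\circ}a/n},$$
*where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of the standard normal distribution.*

*In a fixed minimal family, the conditions on $\Sigma_\theta$ and $T$ hold for some $R$ and $K_0$. If $\theta^\circ$ is a fixed interior point of $\Theta$, then $\sqrt n(\hat\theta-\theta^\circ)\rightsquigarrow\mathcal N(0,\Sigma_{\theta^\circ}^{-1})$ and the parametric bootstrap for $\hat\theta$ is consistent.*

## 5 Applications

**Gaussian graphical models.** Fix a graph with $k$ vertices and $m$ edges. The sufficient statistic consists of the coordinates, their squares and their products along edges, so $d=2k+m$. Restrict the eigenvalues of the precision matrix to $[1/\varrho,\varrho]$ and the norm of the linear coefficient to at most $\varrho$. Then $R=\operatorname{poly}(k,\varrho)$. Theorem 3 gives total variation error $t$ from $\tilde O\big((k+m)(t^{-2}+(t\epsilon)^{-1})\big)$ records, with polylogarithmic dependence on $\varrho$. Quadratic polynomials of Gaussians satisfy (4) with an absolute constant, so Theorem 4 also applies.

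**Log-linear models.** For a discrete graphical model, $T$ lists indicators of clique configurations. Some configurations may be very rare and the Fisher information nearly singular. Theorems 2 and 3 are unaffected. If the parameters lie in $[-\varrho,\varrho]^d$, then $R=\operatorname{poly}(d,\varrho)$, even though cell probabilities can be exponentially small in $\varrho$.

**Families that are not log-concave.** Gamma, beta and Dirichlet distributions have unbounded logarithmic sufficient statistics, and their densities are not log-concave for small shape parameters. With parameters in $[1/\varrho,\varrho]$, their range is again polynomial in $d$ and $\varrho$, and both rates apply.

## 6 Related Work

Bernstein and Sheldon (2018) account for truncation in private Bayesian inference for exponential families. Asiaee and Pal (2026) develop Wald and bootstrap inference from noisy sufficient statistics. Karwa and Vadhan (2018) give finite-sample private intervals for a normal mean without tight bounds, and Smith (2011) obtains asymptotically efficient private estimators by subsampling and aggregation. Pandey et al. (2026) privatize resampling quantiles for statistics of small global or smooth sensitivity. Afzali et al. (2026) show that every learnable class of distributions is privately learnable.

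Equation (2) is a regularized M-estimator of scatter (Maronna, 1976). It is related to Lewis weights, and our contraction and monotonicity arguments follow those of Cohen and Peng (2015).

Repeated bootstrap bias correction goes back to Kuk (1995), and Guerrier et al. (2019) connect it to indirect inference. Our iteration is close to EM for truncated data. Its analysis uses the relative smoothness argument of Bauschke et al. (2017), which Kunstner et al. (2021) applied to EM. The exponential inequalities for likelihood ratios are standard (van de Geer, 2000).

## 7 Conclusion

Clamping need not limit private inference in exponential families. A stable data-dependent clamp turns privacy noise into a small reweighting of the sample, and the iterated bootstrap removes the bias of a tighter clamp. Together they attain the minimax rates up to logarithms, using only the routines needed for non-private fitting and simulation. It remains open whether a polynomial-time reduction with these rates exists under pure differential privacy, or with no dependence on $R$.

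## A Proof of Lemma 1

**Existence and uniqueness.** Let $\Phi(M)$ be the right side of (2). Increasing $M$ decreases every $r_i$ and increases every $w_i$, so $\Phi$ preserves the order $\preceq$. Also $\Phi(tM)\preceq t^{1-1/b}\Phi(M)$ for $t\ge1$. Hence $\Phi$ contracts Thompson's metric
$$d_T(M,M')=\min\{\log t:\ M\preceq tM',\ M'\preceq tM\}$$
by the factor $1-1/b$. The positive definite matrices are complete in this metric, so the iterates converge to a unique fixed point.

Since $M\succeq\lambda I$, we have $r_i\le e^b$. It follows that
$$w_ir_i\le e\beta,\qquad w_ir_i\ge\beta\ \text{ if }r_i>\beta,\qquad\frac1n\sum_iw_ir_i\le D.\tag{5}$$
For the last inequality, multiply (2) by $M^{-1}$ and take traces.

**Stability of $M$.** Delete record $j$, and mark the new quantities with a minus sign. Since $\Phi(M^-)\succeq M^-$, the iterates of $\Phi$ starting from $M^-$ increase to $M$. Thus $M^-\preceq M$, $r_i\le r_i^-$, $w_i\ge w_i^-$ and $c_i\ge c_i^-$.

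Let $t=\operatorname{tr}(M^{-1}(M-M^-))$. Subtracting the two fixed-point equations gives
$$t=\frac{w_jr_j}n+\frac1n\sum_{i\ne j}(w_i-w_i^-)r_i.$$
We also have $t=\operatorname{tr}\big(((M^-)^{-1}-M^{-1})M^-\big)$. Substitute the equation for $M^-$ in the last factor and drop the nonnegative term containing $\lambda$. This gives
$$t\ge\frac1n\sum_{i\ne j}w_i^-(r_i^--r_i).\tag{6}$$
By the definition of the weights and concavity,
$$w_i/w_i^-\le(r_i^-/r_i)^{1-1/b}\le1+(1-1/b)(r_i^-/r_i-1).$$
So $(w_i-w_i^-)r_i\le(1-1/b)\,w_i^-(r_i^--r_i)$. With (5) and (6), this yields $t\le e\beta/n+(1-1/b)t$, that is, $t\le eb\beta/n$.

**Stability of $s$.** For $i\ne j$, the difference $c_i-c_i^-$ vanishes unless $r_i^->\beta$. In that case $w_i^-r_i^-\ge\beta$, and
$$(c_i-c_i^-)\sqrt{r_i}\le\sqrt\beta\Big(1-\sqrt{r_i/r_i^-}\Big)\le\sqrt\beta\,\frac{r_i^--r_i}{r_i^-}\le\frac{w_i^-(r_i^--r_i)}{\sqrt\beta}.$$
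The deleted record satisfies $c_j\sqrt{r_j}\le\sqrt\beta$. By the triangle inequality and (6),
$$|s-s^-|_{M^{-1}}\le\frac{\sqrt\beta}n+\frac t{\sqrt\beta}\le\frac{4b\sqrt\beta}n.\qquad\blacksquare$$

## B Proofs for Algorithm 1

We use the following consequence of Laurent and Massart (2000, Lemma 1). If $g$ is a standard normal vector and $S\succeq0$, then with probability at least $1-e^{-t}$,
$$g^\top Sg\le\operatorname{tr}S+2\|S\|_F\sqrt t+2\|S\|t.\tag{7}$$

### Proof of Theorem 1

**Privacy.** Let $(s,M)$ and $(s',M')$ come from neighboring data sets. Deleting the differing record gives the same pair $(s^-,M^-)$ in both cases. Put $\gamma=eb\beta/n$, so that $\gamma\le\epsilon/(180L)$. Lemma 1 gives $(1-\gamma)M\preceq M^-\preceq M$, and likewise for $M'$.

Set $G=M^{-1/2}M'M^{-1/2}$ and $\mu=M^{-1/2}(s-s')/\sigma$. Then $G\succeq(1-\gamma)I$ and $M^{-1}\preceq(1-\gamma)^{-1}M'^{-1}$. Write $M'-M=(M'-M^-)-(M-M^-)$, and split $s-s'$ in the same way. With $\|\cdot\|_*$ the nuclear norm, Lemma 1 gives
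$$\|G-I\|_*\le\gamma+\frac\gamma{1-\gamma},\qquad\|G^{-1}-I\|_*\le3\gamma,\qquad|\mu|\le\frac{9b\sqrt\beta}{n\sigma}\le\frac\epsilon{4\sqrt L}.$$
At the output $s+\sigma M^{1/2}g$, the log ratio of the two output densities is
$$\tfrac12\log\det G+\tfrac12g^\top(G^{-1}-I)g+\mu^\top G^{-1}g+\tfrac12\mu^\top G^{-1}\mu.$$
Use $\log\det G\le\operatorname{tr}(G-I)$. Apply (7) with $t=L$ to the positive part of $G^{-1}-I$, and a normal tail bound to the third term. With probability at least $1-2e^{-L}\ge1-\delta$, the log ratio is at most
$$9\gamma L+1.01|\mu|\sqrt{2L}+0.51|\mu|^2\le\epsilon/2.$$
This proves privacy, with a factor of two to spare.

**Reweighting.** Write $\hat s=s+My$ with $y=\sigma M^{-1/2}g$, and let $\phi_i=y^\top z_i\sim\mathcal N(0,\sigma^2r_i)$. By (2),
$$\hat s=\frac1n\sum_i(c_i+w_i\phi_i)z_i+\lambda y.$$
Take $\rho_i=c_i+w_i\phi_i$ and $\mathrm{rem}=\lambda y$. With probability at least $1-3/n$, we have $|g|^2\le2D+3\log n$ and $|\phi_i|\le2\sigma\sqrt{r_i\log n}$ for all $i$.

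Considering the cases $r_i\le\beta$ and $r_i>\beta$ shows that $w_i\sqrt{r_i}\le e\sqrt\beta\,c_i$. Condition (1) gives $\sigma\sqrt{\beta L}\le0.08$. Hence $|w_i\phi_i|\le c_i/2$, and $\rho_i\in[c_i/2,3c_i/2]$.

By (5), the fraction of records with $c_i<1$ is at most $D/\beta\le1/2$. So the average weight is at least $1/4$. Since $w_i\le1$ and $\frac1n\sum_iw_i\phi_i^2\le y^\top My=\sigma^2|g|^2$,
$$\frac1n\sum_i(\rho_i-1)^2\le\frac{2D}\beta+2\sigma^2|g|^2.$$
Finally, $|\lambda y|\le\sigma\sqrt\lambda\,|g|\le(nR)^{-2}$. $\blacksquare$

**Precision.** The fixed point lies between $\lambda I$ and $(\lambda+\Lambda^2)I$. After $O(b\log(nb))$ iterations from $\lambda I$, the iterate $\tilde M$ is within Thompson distance $n^{-5}$ of it. Use the weights computed from $\tilde M$ and the noise covariance $\sigma^2\Phi(\tilde M)$. The reweighting identity then remains exact. All weights and matrices change by factors $1+O(n^{-5})$, which the slack in the bounds above absorbs.

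### Proof of Theorem 2

By Markov's inequality, Line 1 changes no record except with probability $n(1+R)/\Lambda\le1/n$. Let $\Delta_\theta=\log(p_\theta/p_{\theta^\circ})$. Then $\Delta_\theta=u_\theta^\top z$, where $u_\theta=(A(\theta^\circ)-A(\theta),\ \theta-\theta^\circ)$ has norm at most $2R^2$.

For fixed $\theta$, the product $\prod_i(1+e^{\Delta_\theta(x_i)})/2$ has expectation one. The set $\Theta$ has a $1/(2n\Lambda)$-net of size at most $(6nR\Lambda)^d\le e^{Db/2}/n$. When $|z(x)|\le\Lambda$, the map $\theta\mapsto\log((1+e^{\Delta_\theta(x)})/2)$ is $2\Lambda$-Lipschitz. Markov's inequality and a union bound therefore give, except with a further probability $1/n$,
$$\sum_i\log\frac{1+e^{\Delta_\theta(x_i)}}2\le\frac{Db}2+1\qquad\text{for all }\theta\in\Theta.$$

For $\rho\in[0,2]$ and real $t$,
$$\rho t\le2\log\frac{1+e^t}2+2(\rho-1)^2.$$
This follows from the variational formula for KL divergence, applied to Bernoulli$(\rho/2)$ and Bernoulli$(1/2)$. Their KL divergence is at most their chi-square divergence, which is $(\rho-1)^2$.

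Combine these two displays with Theorem 1. With probability at least $1-5/n$, for all $\theta\in\Theta$,
$$f(\theta;\hat s)-f(\theta^\circ;\hat s)=\frac1n\sum_i\rho_i\Delta_\theta(x_i)+u_\theta^\top\mathrm{rem}\le\frac{Db+3}n+\frac2n\sum_i(\rho_i-1)^2\le\eta.$$
So $\theta^\circ\in\mathcal C$. On the same event $\hat s_0\ge1/5$, so $f(\cdot;\hat s)$ is concave and $\mathcal C$ is convex. For $\theta\in\Theta$, first-order optimality of $\hat\theta$ gives
$$f(\hat\theta;\hat s)-f(\theta;\hat s)\ge\hat s_0\big[A(\theta)-A(\hat\theta)-\nabla A(\hat\theta)^\top(\theta-\hat\theta)\big]=\hat s_0\,\mathrm{KL}(P_{\hat\theta}\|P_\theta).$$
This proves the bound $5\eta$. At $\beta=\beta_{\max}$ we have $\sigma^2=3.2\,b/(n\epsilon)$, and hence $\eta\le CDbL/(n\epsilon)$. $\blacksquare$

## C Proofs for Bias Correction

Since $\zeta\le1$ and $C_0$ is large, $\beta_{\max}\ge2D$. In particular $D\le n$.

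**Privacy.** The matrix $M$ and the function $w$ are post-processings of Line 1. Since $|wz|_{M^{-1}}\le\sqrt D$, Line 3 is a Gaussian mechanism with sensitivity $2\sqrt D/n$ after whitening. The two releases use disjoint records, so Algorithm 2 is $(\epsilon,\delta)$-DP.

**Running time.** The map $\Psi$ preserves order and does not increase the starting matrix. So the iterates in Line 2 decrease, and they stay above $\lambda I$. Every replacement at least halves the determinant. Line 2 therefore stops within $O(Db)$ steps, with $M/2\preceq\Psi(M)\preceq M$. Also $J\le n$.

For accuracy, Theorem 2 lets us condition on a $\theta_0$ with $\mathrm{KL}(Q\|P)\le\zeta$. We give three lemmas and then finish the proof. Their constants do not depend on $C_0$.

The first lemma bounds the noise in a norm adapted to total variation,
$$\|u\|_Q=Q|u^\top z|+\sqrt\lambda\,|u|.$$
Write $\xi=\tilde s-P_n[wz]=\tilde\sigma M^{1/2}g$ and $r=z^\top M^{-1}z$.

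**Lemma 2.** *With probability at least $1-C/n$, we have $Q[wr]\le2D$ and, for all $u\in\mathbb R^D$,*
$$|u|_M\le4\sqrt D\,\|u\|_Q,\qquad|u^\top\xi|\le\frac{CDL}{n\epsilon}\|u\|_Q.$$

*Proof.* Consider the functions $w_M\cdot(u^\top z)^2$, over all $M\succ0$ and $|u|_M\le1$. They take values in $[0,Dn]$. Their subgraphs are Boolean combinations of a fixed number of polynomial inequalities of degree at most four in $D+1$ variables. So their VC dimension is $O(D^4)$.

A class with values in $[0,F]$ and VC dimension $V$ has expected uniform deviation at most $CF\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Markov's inequality, the deviation here is at most $1/4$ except with probability $1/n$. Then $M'=\lambda I+Q[wzz^\top]$ satisfies
$$M/4\preceq M'\preceq2M.$$
Taking traces against $M^{-1}$ gives $Q[wr]\le2D$. Since $w|u^\top z|\le\sqrt D\,|u|_M$ and $\sqrt\lambda|u|\le|u|_M$,
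$$|u|_M^2\le4|u|_{M'}^2\le4\sqrt D\,|u|_M\|u\|_Q.$$

For the noise, put $y=M'^{-1}\xi$ and $\phi=y^\top z$. Then
$$u^\top\xi=Q[w\phi\,u^\top z]+\lambda u^\top y.$$
At each $x$, the variable $\phi$ is centered normal with standard deviation at most $4\tilde\sigma\sqrt r$. Split the integral at $|\phi|=4\tilde\sigma\sqrt{6r\log n}$.

The part below this threshold is at most $C\tilde\sigma\sqrt{D\log n}\;Q|u^\top z|$ in absolute value. The part above it is at most $Y|u|_M$, where
$$Y=Q\big[w\sqrt r\,|\phi|\,\mathbf 1\{|\phi|>4\tilde\sigma\sqrt{6r\log n}\}\big],\qquad\mathbb EY\le4\tilde\sigma n^{-3}Q[wr].$$
So $Y\le C\tilde\sigma$ except with probability $1/n$.

Finally, $\sqrt\lambda|y|\le|y|_M\le4\tilde\sigma|g|\le C\tilde\sigma\sqrt{D\log n}$ except with probability $1/n$. The three terms together are at most $C\tilde\sigma\sqrt{D\log n}\,\|u\|_Q$, which is the stated bound. $\blacksquare$

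We now work with unnormalized members of the family. For $v\in\mathbb R\times\Theta$, let $m_v$ be the measure with density $he^{v^\top z}$. Thus $m_v=\kappa P_\theta$ when $v=(\log\kappa-A(\theta),\theta)$. Let $v^\circ$ correspond to $P$, and put
$$\Delta_v=(v-v^\circ)^\top z,\qquad\ell_v=\log\frac{dm_v}{dQ},\qquad\psi(t)=e^t-1-t.$$
We use three measures of error:
$$E(v)=Q|\Delta_v|,\qquad K(v)=Q[\psi(\ell_v)],\qquad H(v)^2=Q\big[w\,(e^{\ell_v/2}-e^{\ell_{v^\circ}/2})^2\big].$$
The functions $E$ and $K$ are convex, and $K(v^\circ)=\mathrm{KL}(Q\|P)\le\zeta$.

**Lemma 3.** *If $Q[wr]\le2D$, then for all $v$,*
$$E(v)\le C\big(H(v)+K(v)+\zeta\big),\qquad\|m_v-P\|_1\le C\big(E(v)+K(v)+\zeta\big).$$

*Proof.* Write $t=\ell_v(x)$ and $t'=\ell_{v^\circ}(x)$. Where $\max(|t|,|t'|)>1$, we have
$$|t-t'|+|e^t-e^{t'}|\le C\big(\psi(t)+\psi(t')\big).$$
This set contributes at most $C(K(v)+\zeta)$ to either quantity. Elsewhere $|e^t-e^{t'}|\le e|t-t'|$, which proves the second bound.

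For the first bound, let $S=\{r\le Dn^2,\ |z|\le\Lambda\}$. Where $r>Dn^2$ and $|z|\le\Lambda$, we have $wr=Dn$. So $Q(S^c)\le3/n$ by Markov's inequality. On $S$ we have $1/w\le1+wr/D$, and hence $Q[\mathbf 1_S/w]\le3$.

Where $\max(|t|,|t'|)\le1$, we have $|t-t'|\le\min\{2,\,C|e^{t/2}-e^{t'/2}|\}$. By Cauchy–Schwarz on $S$, this set contributes at most $CH(v)+6/n$ to $E(v)$. $\blacksquare$

**Lemma 4.** *With probability at least $1-1/n$, for all $v$ whose mass $\kappa$ lies in $[1/n,3n]$,*
$$(m_v-P)[w]-P_n[w\Delta_v]\ge H(v)^2-CDb/n.$$

*Proof.* The second half of the sample is independent of $w$. Define
$$U(v)=P_n[w\Delta_v]-2P[w(e^{\Delta_v/2}-1)].$$
Since $0\le w\le1$, convexity gives $e^{w\Delta_v/2}\le1+w(e^{\Delta_v/2}-1)$. Therefore $\mathbb E\,e^{nU(v)/2}\le1$.

As a function of $(\log\kappa,\theta)$ in the stated range, $U$ is Lipschitz with constant $(nR)^{O(1)}$. For its first term, this holds because $w$ vanishes when $|z|>\Lambda$. Its second term depends on $v$ through $\sqrt\kappa\int w\sqrt{p_\theta p_{\theta^\circ}}$. The gradient of this integral in $\theta$ has norm at most $\frac12\int(|T|+R)\sqrt{p_\theta p_{\theta^\circ}}\le R$.

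Markov's inequality on a net of size $(nR)^{O(D)}$ now gives $\sup U\le CDb/n$ with the stated probability. The lemma follows from the identity
$$(m_v-P)[w]-2P[w(e^{\Delta_v/2}-1)]=H(v)^2.\qquad\blacksquare$$

### Proof of Theorem 3

Privacy and running time were proved above. For accuracy, work on the events of Lemmas 2 and 4.

**The masses stay in range.** Lemma 2 with $u=(1,0,\dots,0)$ shows that the constant coordinate of the noise satisfies $|\xi_0|\le\zeta/2$. Line 4 gives
$$(1+\zeta)\kappa_{k+1}=P_nw+\xi_0+\kappa_k(1-\bar z_{k,0})+\zeta,\qquad\bar z_{k,0}\in[0,1].$$
By induction, $\zeta/4\le\kappa_{k+1}\le\kappa_k+2$. So every $\kappa_k$ lies in $[1/n,3n]$. Let $v^k$ correspond to $\kappa_kP_{\theta_k}$.

**Simulation error.** Put $e^k=\kappa_k(\bar z_k-P_{\theta_k}[wz])$. Given the past, $\mathbb E|e^k|_{M^{-1}}^2\le9n^2D/N$. Except with probability $C/n$, therefore, $|e^k|_{M^{-1}}\le1/n$ for all $k<J$. By Lemma 2, the total error $\xi^k=\xi-e^k$ then satisfies
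$$|u^\top\xi^k|\le\frac{CDL}{n\epsilon}\|u\|_Q\qquad\text{for all }u.$$
For an iterate $v$ we have $|v-v^\circ|\le\log(3n)+2R^2$, so $\|v-v^\circ\|_Q\le E(v)+1/n$. By Lemma 3 and the choice of $C_0$,
$$|(v-v^\circ)^\top\xi^k|\le\tfrac\zeta2\big(H(v)+K(v)+\zeta\big)\le\tfrac12H(v)^2+\tfrac\zeta2K(v)+\zeta^2.\tag{8}$$

**The iteration is mirror ascent.** Let $Z(v)=m_v[1]$, and let $B(v,v')=Z(v)-Z(v')-\nabla Z(v')^\top(v-v')$ be its Bregman divergence. Define
$$F(v)=v^\top P_n[wz]-m_v[w]-\zeta K(v).$$
Then
$$\nabla F(v)=P_n[wz]-m_v[wz]-\zeta(m_v[z]-Qz),\qquad0\preceq-\nabla^2F\preceq(1+\zeta)\nabla^2Z.$$
Substituting into Line 4 shows that
$$s^k=\nabla Z(v^k)+\frac{\nabla F(v^k)+\xi^k}{1+\zeta}.$$
Moreover $v^\top s-Z(v)=s_0\log\kappa-\kappa+f(\theta;s)$. So $v^{k+1}$ maximizes $v^\top s^k-Z(v)$ over the convex set $\mathbb R\times\Theta$. First-order optimality gives
$$\begin{aligned}(\nabla F(v^k)+\xi^k)^\top(v^\circ-v^{k+1})&\le(1+\zeta)\big(\nabla Z(v^{k+1})-\nabla Z(v^k)\big)^\top(v^\circ-v^{k+1})\\&=(1+\zeta)\big[B(v^\circ,v^k)-B(v^\circ,v^{k+1})-B(v^{k+1},v^k)\big].\end{aligned}$$
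The two Hessian bounds, applied by expanding $F$ around $v^k$, give
$$F(v^\circ)-F(v^{k+1})\le\nabla F(v^k)^\top(v^\circ-v^{k+1})+(1+\zeta)B(v^{k+1},v^k).$$
Combining the last two displays,
$$F(v^\circ)-F(v^{k+1})\le(1+\zeta)\big[B(v^\circ,v^k)-B(v^\circ,v^{k+1})\big]+(v^{k+1}-v^\circ)^\top\xi^k.\tag{9}$$

**Conclusion.** By Lemma 4 and $K(v^\circ)\le\zeta$, every iterate $v$ satisfies
$$F(v^\circ)-F(v)\ge H(v)^2+\zeta K(v)-2\zeta^2.$$
Insert this and (8) into (9), and average over $k$. The Bregman terms telescope, and $B(v^\circ,v^0)=\mathrm{KL}(Q\|P)\le\zeta$. Hence
$$\frac1J\sum_{k=1}^J\big[H(v^k)^2+\zeta K(v^k)\big]\le\frac{4\zeta}J+6\zeta^2\le10\zeta^2.$$
So the averages of $H(v^k)$ and $K(v^k)$ are at most $C\zeta$. By Lemma 3, so is the average of $E(v^k)$.

Let $\bar v$ be the average of $v^1,\dots,v^J$. Convexity gives $E(\bar v)+K(\bar v)\le C\zeta$, and Lemma 3 gives $\|m_{\bar v}-P\|_1\le C\zeta$. The distribution $P_{\bar\theta}$ is the normalization of $m_{\bar v}$, and normalizing at most doubles this distance. $\blacksquare$

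## D Proof of Claim 1

Use the categorical family on $\{0,\dots,d\}$ with $\Theta=[-\log(6n),0]^d$. Let $t=1/(6n\epsilon)$. For $\nu\in\{0,1\}^d$, give category $j\ge1$ probability $t(1+\nu_j)$, and give category $0$ the remaining mass, which is at least $2/3$.

Replacing one record changes the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. If $\nu$ and $\nu'$ differ in one bit, their samples can be coupled to differ in $nt$ records on average. So their output laws are within $1/2$ in total variation.

Draw $\nu$ uniformly, and guess $\nu_j$ by comparing the estimated probability of category $j$ with $3t/2$. Each guess is wrong with probability at least $1/4$. Each wrong guess contributes at least $ct$ to both losses. Summing over $j$ proves the claim. $\blacksquare$

## E Proof of Theorem 4

The growth condition implies (1) for large $n$. It also implies $D/n\to0$, $n\sigma^2\to0$ and $\eta\to0$. The first two steps below hold uniformly over the generating parameter $\theta\in\Theta$ and over $a\ne0$.

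**No record is clamped.** Let $\tilde z=(1,\Sigma_\theta^{-1/2}(T-\mathbb E_\theta T))$. This is an invertible linear image of $z$ with identity second moment. By (4), its projections on unit vectors have uniformly bounded fourth moments.

For such vectors, Oliveira (2016, Theorem 1.1) shows that
$$P_n[\tilde z\tilde z^\top]\succeq\Big(1-O\big(\sqrt{(D+\log n)/n}\big)\Big)I$$
with probability at least $1-1/n$. By (4) and a union bound over records and coordinates, $\max_i|\tilde z_i|^2\le1+9K_0^2d\log^2n$ with probability tending to one. On these events, for large $n$,
$$z_i^\top\big(\lambda I+P_n[zz^\top]\big)^{-1}z_i\le2|\tilde z_i|^2\le\beta\qquad\text{for all }i.$$
Line 1 changes no record with probability tending to one. By uniqueness in Lemma 1, we then have $M=\lambda I+P_n[zz^\top]$ and $s=P_nz$.

**Normal approximation.** Let $V_\theta=a^\top\Sigma_\theta a$ and $u=(-\tau(\theta),a)$. On the event above,
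$$\hat s_0\,(\hat\tau-\tau(\theta))=P_n[u^\top z]+\sigma u^\top M^{1/2}g.$$
We have $P_n[(u^\top z)^2]=O_P(V_\theta)$ and $\lambda|u|^2\le2\lambda R^4V_\theta$. So the last term is $o_P(\sqrt{V_\theta/n})$. Also $\hat s_0\to1$ in probability. By the Berry–Esseen theorem, the law of $\sqrt{n/V_\theta}\,(\hat\tau-\tau(\theta))$ tends to $\mathcal N(0,1)$ in Kolmogorov distance. The convergence is uniform in $\theta$, so it also holds conditionally for data simulated from $P_{\hat\theta}$.

**The bootstrap variance is correct.** By Theorem 2 and Pinsker's inequality, $\mathrm{TV}(P_{\hat\theta},P)\to0$ in probability. Express each variance as the expectation of $\frac12(a^\top(T-T'))^2$ for two independent copies $T,T'$. Cauchy–Schwarz and the fourth-moment bound give
$$|V_{\hat\theta}-V_{\theta^\circ}|\le C(K_0)\,(V_{\hat\theta}+V_{\theta^\circ})\sqrt{\mathrm{TV}(P_{\hat\theta},P)}.$$
Hence $V_{\hat\theta}/V_{\theta^\circ}\to1$ in probability. After division by $\sqrt{V_{\theta^\circ}/n}$, the two bootstrap quantiles converge in probability to $\pm z_{\alpha/2}$. This gives the stated coverage and length.

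**A fixed family.** Minimality makes $\Sigma_\theta$ positive definite, and compactness of $\Theta$ supplies $R$ and $K_0$. Let $\theta_n\to\theta^\circ$. The normal approximation and the Cramér–Wold device give, under $\theta_n$,
$$\sqrt n\,\big(\hat s_T/\hat s_0-\nabla A(\theta_n)\big)\rightsquigarrow\mathcal N(0,\Sigma_{\theta^\circ}).$$
Since $\theta^\circ$ is interior, $\hat\theta=(\nabla A)^{-1}(\hat s_T/\hat s_0)$ with probability tending to one. The inverse is continuously differentiable, so $\sqrt n(\hat\theta-\theta_n)\rightsquigarrow\mathcal N(0,\Sigma_{\theta^\circ}^{-1})$.

Thus $\hat\theta$ is root-$n$ consistent and has the same continuous limit law along every sequence $\theta^\circ+h_n/\sqrt n$ with $h_n$ convergent. These two properties imply consistency of the parametric bootstrap (Beran, 1997; Ferrando et al., 2022, Theorem 1). $\blacksquare$
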